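\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}
\title{Rigidity of the Lipschitz projection assumption and non-uniqueness for quasi variational inequalities with gradient constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Projection and Douglas--Rachford methods for quasi variational inequalities are analyzed under the assumption that the projection onto the constraint set is uniformly Lipschitz in the state. We characterize this assumption and decide it for the gradient constraints $K_g=\{u\in H^1_0(\Omega):|\nabla u|\le g\}$, with $g$ continuous and positive, in dimension $d\ge2$. The uniform distance between the projections onto $K_g$ and $K_h$ equals $\|g-h\|_{L^2}$ if $g$ and $h$ are proportional, and $\|g+h\|_{L^2}$ in every other case. Hence the assumption forces separation of variables in the threshold. If $d\ge3$ and $h/g$ is $C^1$ with nonzero gradient almost everywhere, a single load steers the two solutions to two arbitrary feasible states, up to any uniform accuracy. Finally, for thresholds that are affine in the mean of the state, weak coupling guarantees uniqueness for all loads exactly when the variables separate. Otherwise there are three solutions for arbitrarily weak coupling and for loads arbitrarily small in $H^{-1}$.
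\end{abstract}

\section{Introduction}
We study stability and uniqueness for the quasi variational inequality
\begin{equation}\label{QVI}
\text{find}\quad x_0=P_C(z_0),\quad z_0\in\Phi(x_0),\quad\text{such that}\quad \langle T(z_0)-f,\,y-z_0\rangle\ge0\quad\forall y\in\Phi(x_0).
\end{equation}
Here $C$ is a closed convex subset of a real Hilbert space $\HH$, $P_C$ is the metric projection, $\Phi:C\rightrightarrows\HH$ has closed convex values, $T$ is $L$-Lipschitz and $\mu$-strongly monotone, and $f\in\HH$ is the load. The point $x_0$ is a projected solution in the sense of \cite{ASV}; see also \cite{BMR}. If $S_A(f)$ denotes the solution of the variational inequality on a fixed set $A$, the problem reads
\[
x_0=P_C\big(S_{\Phi(x_0)}(f)\big).
\]

The standard hypothesis for solving it, called (A4) below, is
\begin{equation}\label{A4}
\|P_{\Phi(x)}(z)-P_{\Phi(y)}(z)\|\le l\|x-y\|\qquad\forall x,y\in C,\ z\in\HH .
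\end{equation}
For self-maps, Noor and Oettli \cite[Theorem 9]{NO} deduced existence and uniqueness from \eqref{A4} with $l$ small, and Nesterov and Scrimali \cite{NS} reached the range $lL<\mu$. Ramazannejad \cite{Ram} used \eqref{A4} to prove linear convergence of a Douglas--Rachford algorithm for \eqref{QVI}. That paper also compares \eqref{A4} with Lipschitz continuity of $\Phi$ in the Hausdorff metric, which by itself gives only a $\frac12$-H\"older estimate for bounded $z$ \cite{AW}. This comparison is our starting point.

Inequality \eqref{A4} is known in the following special cases:
\begin{enumerate}
\item[(i)] the moving set $\Phi(x)=a(x)+K$, with $a$ Lipschitz \cite{NS};
\item[(ii)] the dilation $\Phi(x)=\gamma(x)K$, with $K$ bounded and $\gamma>0$ Lipschitz.
\end{enumerate}
Its restrictiveness is discussed in \cite{AHR}, and Wachsmuth \cite[Section 2]{Wac} gives a family of obstacle constraints for which it fails at one degenerate value of the parameter. Local results for polyhedral sets are found in \cite{BR}.

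One of the main sources of quasi variational inequalities is the gradient constraint
\begin{equation}\label{grad}
\Phi(x)=\{u\in H^1_0(\Omega):|\nabla u|\le G[x]\ \text{a.e.}\},
\end{equation}
which appears in elastoplasticity, sandpile growth and superconductivity \cite{KR,RS}. Existence follows by compactness, and the solution for a fixed threshold is $\frac12$-H\"older in the threshold \cite[Theorems 2 and 6]{RS}. The contraction arguments that give uniqueness for nonlocal $G$ assume separated variables, $G[x]=\gamma(x)g$, which is case (ii); see \cite{HR} and \cite[Section 2.5]{RS}. To our knowledge it was not known whether this restriction comes from the method or from the problem. We show that it comes from the problem.
\begin{itemize}
\item The projections onto two gradient constraints with non-proportional thresholds are at the largest possible uniform distance, however close and smooth the thresholds are (Theorem \ref{T1}). Thus \eqref{grad} satisfies \eqref{A4} only in case (ii).
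\item In dimension $d\ge3$, if the ratio of the thresholds is nondegenerate, the two solutions for a common load can be prescribed independently of each other, up to any uniform accuracy (Theorem \ref{T2}).
\item For loads of norm at most $r$, a non-proportional perturbation of size $t$ can move the solution, and even its mean value, by the order $\min\{1,\sqrt{rt}\}$ (Theorem \ref{T3}). So the H\"older estimate is sharp at every threshold and in every such direction.
\item For thresholds affine in $\int_\Omega x$, weak coupling gives uniqueness for all loads if and only if the variables separate (Theorem \ref{T4}).
\end{itemize}

The proofs treat the statement that two functions solve two variational inequalities with the same load as a differential inclusion. Plane waves and laminates, which we use to relax it, are standard tools of compensated compactness and convex integration \cite{Tar,MS,DLS}. The use of closed flows transverse to a one-form is inspired by Sullivan \cite{Sul}. What is new is the relaxed inequality \eqref{relax} and its consequences.

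Section 2 fixes the notation. Section 3 characterizes \eqref{A4} and proves the relaxation principle. Its three subsections treat the distance between two constraints, the multiplicity of solutions, and an example. Section 4 concludes, and the Appendix contains the laminate computations.

\section{Preliminaries}
We collect the notions and elementary facts that are used later.
\begin{itemize}
\item Let $A\subseteq\HH$ be nonempty, closed and convex, with normal cone $N_A$. Its \emph{face} in the direction $n\in\HH$ is $A^n=\{a\in A:n\in N_A(a)\}$. The \emph{Demyanov distance} is
\[
d_D(A,B)=\sup_{n\in\HH}d_H(A^n,B^n),
\]
where $d_H$ is the Hausdorff distance, taken to be $0$ if both sets are empty and $+\infty$ if exactly one is. See \cite{DKRV} for compact sets in $\R^n$. The choice $n=0$ gives $d_H\le d_D$.

\item $S_A(f)$ is the unique $a\in A$ with $f-T(a)\in N_A(a)$. The map $S_A$ is $\mu^{-1}$-Lipschitz, and $S_A=P_A$ when $T=I$. For $a=S_A(f)$ and $b=S_B(f)$ we have the classical estimate
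\begin{equation}\label{holder}
\mu\|a-b\|^2\le\langle f-T(a),b-a\rangle+\langle f-T(b),a-b\rangle\le\big(\|f-T(a)\|+\|f-T(b)\|\big)\,d_H(A,B).
\end{equation}
If $T=I$ and $0\in A\cap B$, the right-hand side is at most $2\|f\|\,d_H(A,B)$.

\item $\Omega\subset\R^d$, $d\ge2$, is a bounded connected Lipschitz domain, with points $\omega$. In connection with gradient constraints, $\HH=H^1_0(\Omega)$ and $\|u\|=\|\nabla u\|_2$. Then $T=I$ stands for the operator $-\Delta$, and $\|f\|$ is the $H^{-1}$ norm of the corresponding right-hand side. We put $m(u)=\int_\Omega u$ and write $\|m\|$ for the norm of this functional.

\item A \emph{threshold} is a strictly positive $g\in C(\overline\Omega)$. We set $K_g=\{u\in\HH:|\nabla u|\le g\text{ a.e.}\}$, $P_g=P_{K_g}$ and $S_g=S_{K_g}$. Extended by zero, the elements of $K_g$ are uniformly Lipschitz on $\R^d$, so weak convergence in $K_g$ implies uniform convergence. Multiplying by a constant gives
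\begin{equation}\label{haus}
d_H(K_g,K_h)\le\max\Big\{\frac{\|g\|_2}{\min g},\frac{\|h\|_2}{\min h}\Big\}\,\|g-h\|_\infty .
\end{equation}

\item For $E\in L^2(\Omega;\R^d)$ define $\Pi E\in\HH$ by $\langle\Pi E,y\rangle=\int_\Omega E\cdot\nabla y$ for all $y\in\HH$. Then $\|\Pi E\|\le\|E\|_2$, and $\Pi E=0$ when $\operatorname{div}E=0$. Let $\pi_s$ be the projection of $\R^d$ onto the closed ball of radius $s$ about $0$; the expression $\pi_gE$ is understood pointwise. For every $u\in K_g$,
\begin{equation}\label{cert}
\|P_g(\Pi E)-u\|^2\le\|E-\nabla u\|_2^2-\|E-\pi_gE\|_2^2 .
\end{equation}
Indeed, with $y=P_g(\Pi E)$ we have $\|y-u\|^2\le\|\Pi E-u\|^2-\|\Pi E-y\|^2=\|E-\nabla u\|_2^2-\|E-\nabla y\|_2^2$, and $|E-\nabla y|\ge|E-\pi_gE|$ a.e.

\item $J$ is the skew matrix with $J\omega=(-\omega_2,\omega_1,0,\dots,0)$. A nonconstant $k\in C(\overline\Omega)$ fails to be locally constant at some point of $\Omega$. Hence there are arbitrarily small $\rho>0$ such that, after a rigid change of coordinates,
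\begin{equation}\label{normal}
\overline B(0,2\rho)\subset\Omega,\qquad k(\rho e_1)>k(-\rho e_1).
\end{equation}
\end{itemize}

\section{Main results}
We keep the labels of \cite{Ram} for the hypotheses on \eqref{QVI}.
\begin{enumerate}
\item[(A1)] $C$ is a nonempty closed convex subset of $\HH$.
\item[(A2)] The values of $\Phi$ are nonempty, closed and convex.
\item[(A3)] $T:\HH\to\HH$ is $L$-Lipschitz and $\mu$-strongly monotone.
\item[(A4)] Inequality \eqref{A4} holds for some $l\ge0$.
\end{enumerate}
The first three are always in force, and (A4) is the object of study. We begin with its meaning in an arbitrary Hilbert space. The upper bound below is a form of the estimate in \cite{NS}.

\begin{proposition}\label{P1}
For nonempty closed convex sets $A,B\subseteq\HH$,
\[
d_D(A,B)\le\sup_{f\in\HH}\|S_A(f)-S_B(f)\|\le\frac L\mu\,d_D(A,B).
\]
In particular $\sup_z\|P_A(z)-P_B(z)\|=d_D(A,B)$, and \eqref{A4} says exactly that $\Phi$ is $l$-Lipschitz for the Demyanov distance.
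\end{proposition}
\begin{proof}
Suppose that the supremum is a finite number $\delta$, and let $a\in A^n$. For $t>0$ the load $f_t=T(a)+tn$ gives $S_A(f_t)=a$. So $b_t=S_B(f_t)$ satisfies
\[
\|b_t-a\|\le\delta,\qquad n+t^{-1}(T(a)-T(b_t))\in N_B(b_t).
\]
These normals converge strongly to $n$ as $t\to\infty$. Hence a weak cluster point $b$ of $(b_t)$ lies in $B^n$, and $\|a-b\|\le\delta$. Exchanging $A$ and $B$ gives the first inequality.

Now let $\delta>d_D(A,B)$, $a=S_A(f)$ and $b=S_B(f)$. There is $b'\in B^{f-T(a)}$ with $\|b'-a\|\le\delta$. Monotonicity of $N_B$ gives $\langle T(b)-T(a),b'-b\rangle\ge0$. Therefore
\[
\mu\|b-a\|^2\le\langle T(b)-T(a),b-a\rangle\le\langle T(b)-T(a),b'-a\rangle\le L\delta\|b-a\|.\qedhere
\]
\end{proof}

\begin{example}
Faces are additive under Minkowski sums. So (A4) holds for $\Phi(x)=a(x)+\sum_{i=1}^N\gamma_i(x)K_i$ whenever the $K_i$ are bounded, closed and convex, and $a$ and $\gamma_i>0$ are Lipschitz. On the other hand, let $\Phi(s)$, $0\le s\le1$, be the segment from $(0,s)$ to $(1,0)$, as in \cite[Example 1]{Ram}. For $s'<s$ and $n=(s,1)$ we have $\Phi(s)^n=\Phi(s)$ and $\Phi(s')^n=\{(1,0)\}$. Thus $d_D(\Phi(s),\Phi(s'))\ge1$, and (A4) fails for every $l$.
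\end{example}

From now on $\HH=H^1_0(\Omega)$. By \eqref{cert}, if $\nabla u=\pi_gE$ and $\nabla v=\pi_hE'$, then $u$ and $v$ are the projections onto $K_g$ and $K_h$ of two points that differ by $\Pi(E-E')$. Accordingly, for numbers $g,h>0$, we call
\[
(\pi_gE,\ \pi_hE',\ E-E')\in(\R^d)^3
\]
the \emph{pure state} generated by $E,E'\in\R^d$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{L1}
For each $\kappa\in(0,1)$ there is $c_\kappa$ with the following property. Let $g,h>0$ be numbers, and let $Y=(p,q,F)\in(\R^d)^3$ and $\alpha=p/g-q/h$ satisfy
\[
|p|\le(1-\kappa)g,\qquad|q|\le(1-\kappa)h,\qquad F\cdot\alpha\ge\kappa^{-1}(g+h)|\alpha|^2 .
\]
Then there are three pure states, generated by vectors of norm at most $c_\kappa(|F|+g+h)$, such that the following holds. For every open cube $Q$ and every $\eta>0$ there are $\phi,\psi\in C_c^\infty(Q)$ with $|\phi|,|\psi|\le\eta$, and a divergence-free $W\in C_c^\infty(Q;\R^d)$, for which $Y+(\nabla\phi,\nabla\psi,W)$ stays within $\eta$ of the convex hull of the three states, and equals one of them outside a set of measure at most $\eta|Q|$.
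\end{lemma}

\begin{lemma}\label{L2}
Let $g$ be a threshold, $u\in K_g$ and $\eta>0$. There is $\tilde u\in C_c^\infty(\Omega)$ with
\[
\max|\nabla\tilde u|/g<1,\qquad\|\tilde u-u\|_\infty<\eta,\qquad\|\tilde u\|^2>\|g\|_2^2-\eta^2 .
\]
\end{lemma}

The following relaxation principle is the source of all our lower bounds.

\begin{proposition}\label{P2}
Let $g,h$ be thresholds, $\kappa\in(0,1)$, and let $u,v\in\HH\cap C^1(\Omega)$ satisfy $|\nabla u|\le(1-\kappa)g$ and $|\nabla v|\le(1-\kappa)h$. Put
\[
\alpha=\frac{\nabla u}g-\frac{\nabla v}h .
\]
Let $U\subseteq\Omega$ be open. Let $F:\Omega\to\R^d$ be bounded, continuous on $U$, equal to $\nabla u-\nabla v$ on $\Omega\setminus U$, and such that
\begin{equation}\label{relax}
F\cdot\alpha\ge\kappa^{-1}(g+h)|\alpha|^2\qquad\text{on }U .
\end{equation}
Then there is a sequence $(z_j)$ in $\HH$ with
\[
P_g(z_j)\wto u,\qquad P_h(z_j-\Pi F)\wto v,\qquad\|z_j\|\le\|u\|+c_\kappa|U|^{1/2}\sup_U\,(|F|+g+h).
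\]
\end{proposition}
\begin{proof}
For each $j$ choose finitely many disjoint open cubes $Q$ that cover $U$ up to measure $1/j$, have closures in $U$, and on each of which $g,h,\nabla u,\nabla v,F$ oscillate by at most $1/j$. Apply Lemma \ref{L1}, with $\eta=1/j$, to the values of $g$, $h$ and $(\nabla u,\nabla v,F)$ at the centre of each cube. Set
\[
u_j=u+\sum_Q\phi_Q,\qquad v_j=v+\sum_Q\psi_Q,\qquad F_j=F+\sum_QW_Q .
\]
Then $\Pi F_j=\Pi F$, the fields $F_j$ are uniformly bounded, $|\nabla u_j|\le g+3/j$ and $|\nabla v_j|\le h+3/j$. Since $u_j\to u$ and $v_j\to v$ uniformly, they also converge weakly in $\HH$.

Let $U_j$ be the union of the parts of the cubes on which a pure state is attained, so that $|U\setminus U_j|\to0$. On $U_j$ let $E_j,E_j'$ be the vectors generating that state. Elsewhere put $E_j=\nabla u$ and $E_j'=\nabla v$. The three fields
\[
\nabla u_j-\pi_gE_j,\qquad\nabla v_j-\pi_hE_j',\qquad F_j-(E_j-E_j')
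\]
are uniformly bounded, vanish outside $U$, and have norm at most $2/j$ on $U_j$. So they tend to $0$ in $L^2$.

Put $z_j=\Pi E_j$. The bound on $\|z_j\|$ follows from $\|z_j\|\le\|E_j\|_2$. The function $\hat u_j=(1+3/(j\min g))^{-1}u_j$ belongs to $K_g$, and $\nabla\hat u_j-\pi_gE_j\to0$ in $L^2$. Since $(E_j)$ is bounded in $L^2$, inequality \eqref{cert} gives $P_g(z_j)-\hat u_j\to0$. Hence $P_g(z_j)\wto u$. In the same way $P_h(\Pi E_j')\wto v$. Finally, $z_j-\Pi F-\Pi E_j'\to0$ strongly, and $P_h$ is nonexpansive.
\end{proof}

\subsection{Distance between two gradient constraints}
If $h/g$ is constant, then $h\alpha$ is a gradient, so $\alpha$ cannot have a positive tangential component along a whole closed curve. If $h/g$ takes two different values, this becomes possible. A divergence-free flow along such curves can then be multiplied by any constant in \eqref{relax} without changing $\Pi F$.

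\begin{theorem}\label{T1}
For any two thresholds $g$ and $h$,
\[
\sup_{z\in\HH}\|P_g(z)-P_h(z)\|=
\begin{cases}
\|g-h\|_2&\text{if $h/g$ is constant},\\
\|g+h\|_2&\text{otherwise.}
\end{cases}
\]
In the second case, $\sup_f\|S_g(f)-S_h(f)\|=\|g+h\|_2$ for every $T$ satisfying (A3).
\end{theorem}
\begin{proof}
Put $\theta=h/g$. Lemma \ref{L2} gives $\sup_{u\in K_g}\|u\|=\|g\|_2$. If $\theta$ is constant, then $K_h^n=\theta K_g^n$ for all $n$. Therefore
\[
|1-\theta|\,\|g\|_2\le d_H(K_g,K_h)\le d_D(K_g,K_h)\le|1-\theta|\,\|g\|_2,
\]
and Proposition \ref{P1} gives the first case.

Let $\theta$ be nonconstant. All $u\in K_g$ and $v\in K_h$ satisfy $\|u-v\|\le\|g+h\|_2$. By Proposition \ref{P1} it remains to show that $D:=\sup_z\|P_g(z)-P_h(z)\|\ge\|g+h\|_2$. Fix $\eta>0$.

\emph{Step 1: a thin loop.} Use \eqref{normal} for $\theta$. There are numbers $c$ and $s>0$, and closed balls $B_\pm$ about $\pm\rho e_1$, of radius less than $\rho/2$ and total measure less than $\eta/2$, such that $\pm(\theta-c)\ge s$ on $B_\pm$. Write $(\omega_1,\omega_2)=\varrho(\cos\vartheta,\sin\vartheta)$, so that $J\omega\cdot\nabla=\partial_\vartheta$, and let
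\[
U_0=\{(\varrho-\rho)^2+\omega_3^2+\dots+\omega_d^2<\delta^2\}.
\]
For small $\delta$ there are smooth $2\pi$-periodic functions $\chi_\pm\ge0$ of mean value $1$ such that the points of $U_0$ with $\chi_\pm(\vartheta)\ne0$ lie in $B_\pm$. Choose $\phi,\psi\in C_c^\infty(\Omega)$ that on $U_0$ depend only on $\vartheta$ and satisfy
\[
\partial_\vartheta\phi=\chi_+-\chi_-,\qquad\partial_\vartheta\psi=c(\chi_+-\chi_-)-s(2-\chi_+-\chi_-).
\]
This is possible because the right-hand sides have mean zero. On $U_0$ we obtain
\begin{equation}\label{loop}
\theta\,\partial_\vartheta\phi-\partial_\vartheta\psi=(\theta-c)(\chi_+-\chi_-)+s(2-\chi_+-\chi_-)\ge2s .
\end{equation}

\emph{Step 2: the loop fills the domain.} The open set $\Omega'=\Omega\setminus(B_+\cup B_-)$ is connected because $d\ge2$. Take disjoint closed balls $B_1,\dots,B_N\subset\Omega'$ with $|\Omega\setminus\bigcup B_i|<\eta$. The compactly supported smooth diffeomorphisms of a connected manifold of dimension at least two act transitively on $N$-tuples of distinct points; this follows by induction from the homogeneity lemma \cite[\S4]{Mil}. So one of them sends $N$ points of $U_0\cap\Omega'$ to the centres of the $B_i$. Compose it with radial stretchings supported in slightly larger disjoint balls. We obtain a diffeomorphism $\Psi$ of $\Omega$, equal to the identity outside a compact subset of $\Omega'$, such that $U=\Psi(U_0)$ contains every $B_i$. Thus $|\Omega\setminus U|<\eta$.

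Put $u_0=\phi\circ\Psi^{-1}$, $v_0=\psi\circ\Psi^{-1}$ and $\zeta=\varrho\circ\Psi^{-1}$. Define $F_0=0$ outside $U$ and
\[
F_0(\Psi(\omega))=\frac{D\Psi(\omega)J\omega}{\det D\Psi(\omega)},\qquad\omega\in U_0 .
\]
For smooth $y$ we have $(F_0\cdot\nabla y)\circ\Psi=\partial_\vartheta(y\circ\Psi)/\det D\Psi$ on $U_0$. Hence $\int F_0\cdot\nabla y=\int_{U_0}\partial_\vartheta(y\circ\Psi)=0$. Moreover, $\Psi$ is the identity at all points of $U_0$ where $\partial_\vartheta\phi\neq0$, so \eqref{loop} remains true with $\theta\circ\Psi$ in place of $\theta$. Consequently $\Pi F_0=0$ and, for some $s_0>0$,
\[
F_0\cdot\Big(\frac{\nabla u_0}g-\frac{\nabla v_0}h\Big)\ge s_0,\qquad F_0\cdot\nabla\zeta=0,\qquad\nabla\zeta\ne0\qquad\text{on }U .
\]

\emph{Step 3: opposite oscillations across the flow.} Let $0<\kappa<\frac12$, and take $a,b\in C_c^\infty(U)$ with $0\le a\le(1-2\kappa)g$ and $0\le b\le(1-2\kappa)h$. Let $\sigma$ be smooth and periodic with $|\sigma'|\le1$, and let $\bar\sigma$ be the root mean square of $\sigma'$. Set
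\[
u=\tau u_0+\frac{a\,\sigma(n\zeta)}{n|\nabla\zeta|},\qquad v=\tau v_0-\frac{b\,\sigma(n\zeta)}{n|\nabla\zeta|}.
\]
Up to errors that are uniformly $O(1/n)$,
\[
\nabla u=\tau\nabla u_0+a\sigma'(n\zeta)\frac{\nabla\zeta}{|\nabla\zeta|},\qquad\nabla v=\tau\nabla v_0-b\sigma'(n\zeta)\frac{\nabla\zeta}{|\nabla\zeta|}.
\]
For $\tau>0$ small and then $n$ large, the gradient bounds of Proposition \ref{P2} hold, and $F_0\cdot\alpha\ge\tau s_0/2$ on $U$. Since $|\alpha|\le2$, the field
\[
F=\Lambda F_0+\mathbf 1_{\Omega\setminus U}\,\tau\nabla(u_0-v_0)
\]
satisfies all the hypotheses of that proposition when $\Lambda$ is large. Also $\|\Pi F\|\le\tau\|u_0-v_0\|$. By nonexpansiveness of $P_h$ and weak lower semicontinuity of the norm,
\[
D\ge\liminf_j\|P_g(z_j)-P_h(z_j-\Pi F)\|-\|\Pi F\|\ge\|u-v\|-\tau\|u_0-v_0\| .
\]
Because $\nabla\zeta\ne0$, the functions $\sigma'(n\zeta)^2$ converge weakly$^*$ to $\bar\sigma^2$ on $U$. Letting $n\to\infty$ and then $\tau\to0$ gives $D\ge\bar\sigma\|a+b\|_2$. Now let $\bar\sigma\to1$, $\kappa\to0$ and $(a,b)\to(g,h)$ in $L^2(U)$. This yields $D\ge\|g+h\|_{L^2(U)}$, and $\eta$ was arbitrary.
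\end{proof}

\begin{corollary}\label{C1}
Let $\Phi(x)=K_{G[x]}$, where $G$ is any map from $C$ to the thresholds. Then (A4) holds if and only if $G[x]=\gamma(x)g$ for one threshold $g$ and a Lipschitz function $\gamma>0$. The best constant is $l=\|g\|_2\operatorname{Lip}\gamma$.
\end{corollary}
\begin{proof}
Assume (A4). If $l\|x-y\|\le\|G[x]\|_2$, the second case of Theorem \ref{T1} is impossible, so $G[y]$ is proportional to $G[x]$. Hence the classes of points with proportional thresholds are relatively open in the connected set $C$, and there is only one class. The remaining assertions follow from the first case of the theorem.
\end{proof}

The same argument forces separation of variables if $l\|x-y\|$ in \eqref{A4} is replaced by any modulus of continuity. In dimension three and higher there is a further phenomenon: one solution carries no information about the other.

\begin{theorem}\label{T2}
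Let $d\ge3$, and let $g,h$ be thresholds such that $\theta=h/g\in C^1(\Omega)$ and $\nabla\theta\ne0$ a.e. Then, for every $T$ satisfying (A3), the set
\[
\{(S_g(f),S_h(f)):f\in\HH\}
\]
is dense in $K_g\times K_h$ for the uniform norm.
\end{theorem}
\begin{proof}
Fix $\eta>0$ and approximate a given pair in $K_g\times K_h$ by functions $u,v$ as in Lemma \ref{L2}. We will find $f$ with $\|S_g(f)-u\|+\|S_h(f)-v\|\le c\eta$, where $c$ depends only on $L$ and $\mu$. This suffices, because convergence to $0$ in $\HH$ implies uniform convergence on $K_{2g}$ and on $K_{2h}$.

\emph{Step 1: general position.} Take $\chi\in C^\infty(\R^d)$ positive on $\Omega$ and zero elsewhere. Consider $u+\chi\ell_1$ and $v+\chi\ell_2$ with affine functions $\ell_1,\ell_2$. For each $\omega\in\Omega$ the linear map $\ell\mapsto\nabla(\chi\ell)(\omega)$ is onto $\R^d$. Since $d\ge3$, at a point where $\nabla\theta\ne0$ the gradients of these two functions and of $\theta$ are linearly independent for almost every $(\ell_1,\ell_2)$. By Fubini's theorem, after an arbitrarily $C^1$-small change of $u$ and $v$, the open set $U$ on which $\nabla u,\nabla v,\nabla\theta$ are independent has full measure in $\Omega$. The strict inequalities of Lemma \ref{L2} are preserved. In particular, the gradient bounds of Proposition \ref{P2} hold for some $\kappa$.

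\emph{Step 2: a density property.} We claim that the elements $\Pi(\Sigma\alpha)$, where $\Sigma$ ranges over the continuous skew matrix fields with compact support in $U$, form a dense subspace of $\HH$. This is a version of the Frobenius obstruction to integrability. Let $\psi\in\HH$ be orthogonal to them. Then $\nabla\psi$ is parallel to $\alpha$ a.e., that is,
\[
\nabla\psi=\lambda(\theta\nabla u-\nabla v)\qquad\text{a.e. in }U
\]
for a measurable function $\lambda$. Near any point of $U$, complete $y_1=u$ and $y_2=v$ to a smooth chart onto a box in which $\partial_3\theta\ne0$. In this chart
\[
\partial_1\psi=\lambda\theta,\qquad\partial_2\psi=-\lambda,\qquad\partial_3\psi=0 .
\]
So $\psi$ does not depend on $y_3$, and neither do $\lambda$ and $\lambda\theta$. Since $\theta$ is strictly monotone in $y_3$, we get $\lambda=0$ a.e. Thus $\psi=0$, and the claim follows.

\emph{Step 3: the load.} Every field $F=\kappa^{-1}(g+h)\alpha+\Sigma\alpha$ on $U$ satisfies \eqref{relax}, and its values on the null set $\Omega\setminus U$ do not affect $\Pi F$. By Step 2 we can choose $\Sigma$ so that
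\[
\|\Pi F-(u-v)+(T(u)-T(v))\|<\eta .
\]
Proposition \ref{P2} gives $a_j=P_g(z_j)\wto u$ and $b_j=P_h(z_j-\Pi F)\wto v$. Since $\|a_j\|\le\|g\|_2$,
\[
\limsup_j\|a_j-u\|^2\le\|g\|_2^2-\|u\|^2<\eta^2,
\]
and likewise for $b_j$. Fix $j$ with $\|a_j-u\|<\eta$ and $\|b_j-v\|<\eta$, and put
\[
f=T(a_j)+z_j-a_j,\qquad f'=T(b_j)+z_j-\Pi F-b_j .
\]
Then $S_g(f)=a_j$, $S_h(f')=b_j$ and $\|f-f'\|\le(3+2L)\eta$. Hence $\|S_h(f)-b_j\|\le(3+2L)\eta/\mu$.
\end{proof}

\subsection{Small loads and multiplicity of projected solutions}
The loads used so far may be large. Convergence proofs need \eqref{A4} only for bounded $z$, and a nonlocal threshold may see the state only through a weak norm. The next result shows that neither observation restores Lipschitz dependence. For a threshold $g$ and $k\in C(\overline\Omega)$ we write
\[
g_t=(1+tk)g,\qquad|t|\,\|k\|_\infty<1 .
\]

\begin{theorem}\label{T3}
Let $k$ be nonconstant and $r_0>0$. There are $c,t_0>0$ such that, for all $r\ge r_0$ and $0<t\le t_0$, some $z$ with $\|z\|\le r$ satisfies
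\begin{equation}\label{signs}
m(P_g(z))\le-c\min\{1,\sqrt{rt}\},\qquad m(P_{g_t}(z))\ge c\min\{1,\sqrt{rt}\}.
\end{equation}
Consequently, in this range, $\sup_{\|z\|\le r}\|P_g(z)-P_{g_t}(z)\|$ lies between two positive constant multiples of $\min\{1,\sqrt{rt}\}$.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{holder}, \eqref{haus} and the boundedness of $K_{2g}$. We prove \eqref{signs}.

Use \eqref{normal}, with $\rho$ so small that $U=B(0,2\rho)$ satisfies
\begin{equation}\label{smallU}
(1+3c_{1/2})\,|U|^{1/2}\max g\le r_0/2,
\end{equation}
where $c_{1/2}$ is the constant of Lemma \ref{L1} for $\kappa=\frac12$. Choose $0<\delta<\rho/2$ such that $k(\omega)\ne k(e^{\pi J}\omega)$ whenever $|\omega-\rho e_1|<\delta$. Let $V$ be the shell $\{\rho-\delta<|\omega|<\rho+\delta\}$. Let $w\ge0$ be a smooth radial function, equal to $1$ for $|\omega|\le\rho-\delta$ and to $0$ for $|\omega|\ge\rho+\delta$, with $\nabla w\ne0$ on $V$.

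\emph{Step 1: a density property.} We claim that $w$ lies in the closure of the subspace
\[
X=\{\Pi(kJ\nabla\phi+\Sigma\nabla w):\ \phi\in C_c^\infty(V),\ m(\phi)=0,\ \Sigma\in C_c(V;\R^{d\times d})\text{ skew}\}.
\]
Let $\psi\perp X$. Varying $\Sigma$ shows that $\nabla\psi$ is parallel to $\omega$ a.e. on $V$. So $\psi$ is invariant under rotations on $V$, and $\nabla\psi=\lambda(|\omega|)\omega$ there. Varying $\phi$ gives
\[
\int_Vk\lambda\,J\omega\cdot\nabla\phi=0
\]
when $m(\phi)=0$. This identity is trivial for radial $\phi$, so it holds for all $\phi\in C_c^\infty(V)$. Therefore $k\lambda$ is invariant under the rotations $e^{sJ}$. In particular $(k(\omega)-k(e^{\pi J}\omega))\lambda(|\omega|)=0$ a.e. on $V$. Every sphere about $0$ in $V$ meets $B(\rho e_1,\delta)$ in a set of positive area, so $\lambda=0$ a.e. Hence $\langle\psi,w\rangle=0$, which proves the claim.

Put $\eta=m(w)/(8\|m\|)>0$ and fix $\phi,\Sigma$ as in the definition of $X$ with
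\[
\|\Pi(kJ\nabla\phi+\Sigma\nabla w)-10w\|\le\eta .
\]
Fix also $N\ge1$ with $|\nabla\phi|\le N\min g/8$.

\emph{Step 2: the fields.} Let $0<t\le\tau\le1$, with $t\|k\|_\infty\le\frac13$ and $\tau|\nabla w|\le\min g/8$. Put $h=g_t$ and
\[
u=N^{-1}\phi-\tau w,\qquad v=N^{-1}\phi+\tau w .
\]
Then $\frac23g\le h\le\frac43g$, and the gradient bounds of Proposition \ref{P2} hold with $\kappa=\frac12$. We have
\[
h\alpha=N^{-1}tk\nabla\phi-2\tau\nabla w-t\tau k\nabla w .
\]
Define
\[
F=\Big(5I-\frac12\Sigma+\frac{N\tau}tJ\Big)h\alpha .
\]
Since $\Sigma$ and $J$ are skew, $F\cdot\alpha=5h|\alpha|^2\ge2(g+h)|\alpha|^2$. Outside $U$ both $F$ and $\nabla u-\nabla v$ vanish. So Proposition \ref{P2} applies. Expanding the product gives, uniformly on $\Omega$,
\[
F=\tau\big(kJ\nabla\phi+\Sigma\nabla w-10\nabla w\big)-\frac{2N\tau^2}tJ\nabla w+O(t+\tau^2).
\]
The field $J\nabla w$ is divergence-free. Hence there is a constant $b$, independent of $t$ and $\tau$, such that
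\begin{equation}\label{Fbounds}
\|\Pi F\|\le\eta\tau+b(t+\tau^2),\qquad\sup|F|\le b\,\tau^2/t .
\end{equation}

\emph{Step 3: the parameters.} Take $\tau=\tau_0\min\{1,\sqrt{rt}\}$, where $\tau_0\in(0,1]$ is so small that
\[
\tau_0|\nabla w|\le\min g/8,\qquad b\tau_0\le\eta/2,\qquad c_{1/2}|U|^{1/2}b\tau_0^2\le1/2 .
\]
We have $t/\tau\le\tau_0^{-1}\max\{t,\sqrt{t/r_0}\}$. So for a small $t_0$, independent of $r\ge r_0$, all $t\le t_0$ satisfy the requirements of Step 2 and $bt\le\eta\tau/2$. By \eqref{Fbounds}, $\|\Pi F\|\le2\eta\tau$. Using \eqref{smallU}, $\|u\|\le|U|^{1/2}\max g$ and $\tau^2/t\le\tau_0^2r$, we see that the sequence of Proposition \ref{P2} satisfies $\|z_j\|\le r_0/2+r/2\le r$. Finally,
\[
m(P_g(z_j))\to-\tau m(w),\qquad\liminf_jm(P_h(z_j))\ge\tau m(w)-\|m\|\,\|\Pi F\|\ge\tfrac34\tau m(w).
\]
Thus $z=z_j$, with $j$ large, satisfies \eqref{signs} with $c=\tau_0m(w)/2$.
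\end{proof}

We return to problem \eqref{QVI}. Let $C$ be bounded, with $0$ in its interior. Call $\varepsilon>0$ \emph{admissible} if $\varepsilon\|k\|_\infty\sup_C|m|<1$, and define
\[
\Phi_\varepsilon(x)=\Big\{u\in H_0^1(\Omega):|\nabla u|\le\Big(1+\varepsilon k\int_\Omega x\Big)g\Big\},\qquad x\in C .
\]
By \eqref{haus}, the Lipschitz constant of $\Phi_\varepsilon$ in the Hausdorff metric is $O(\varepsilon)$ as $\varepsilon\to0$. The variables separate exactly when $k$ is constant.

\begin{theorem}\label{T4}
Consider \eqref{QVI} with $\Phi=\Phi_\varepsilon$, where $\varepsilon$ is admissible.
\begin{enumerate}
\item[(a)] If $k$ is constant and $\varepsilon L|k|\,\|m\|\,\|g\|_2<\mu$, there is exactly one projected solution for every $f$.
\item[(b)] Let $k$ be nonconstant and $T=I$. For every admissible $\varepsilon$ and every $r>0$ there is a nonempty open set of loads with $\|f\|<r$ that have at least three projected solutions.
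\item[(c)] Let $d\ge3$, $k\in C^1(\Omega)$, $\nabla k\ne0$ a.e., and $K_{2g}\subseteq C$. For every $T$ satisfying (A3) and every admissible $\varepsilon$ there is a nonempty open set of loads that have at least three projected solutions.
\end{enumerate}
The solutions in (b) and (c) satisfy $x_0=z_0$, so they are also solutions in the classical sense.
\end{theorem}
\begin{proof}
(a) By Proposition \ref{P1} and Corollary \ref{C1}, the map $x\mapsto P_C(S_{\Phi_\varepsilon(x)}(f))$ is a contraction of $C$.

(b) and (c). Write $\varepsilon m(C)=[t_-,t_+]$, so that $t_-<0<t_+$. In (b), decrease $r$ so that the ball of radius $r$ lies in $C$, and consider only loads with $\|f\|<r$. Then in both cases $S_{g_t}(f)\in C$ for all $t\in[t_-,t_+]$. In (b) this follows from $\|P_{g_t}(f)\|\le\|f\|$, and in (c) from $g_t\le2g$. The function
\[
q_f(t)=\varepsilon\,m(S_{g_t}(f))-t
\]
is continuous by \eqref{holder} and \eqref{haus}, and $q_f(t_-)\ge0\ge q_f(t_+)$. Each zero $t$ gives a solution $x_0=z_0=S_{g_t}(f)$ with $\varepsilon m(x_0)=t$, so distinct zeros give distinct solutions. It is therefore enough to find $f$ and $t_*\in(0,t_+)$ with
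\begin{equation}\label{cross}
q_f(0)<0<q_f(t_*).
\end{equation}
Indeed, $q_f$ then has a zero in each of $[t_-,0)$, $(0,t_*)$ and $(t_*,t_+]$, and \eqref{cross} is an open condition on $f$.

For (b), apply Theorem \ref{T3} with both radii equal to $r/2$. For small $t_*$ we have $\varepsilon c\min\{1,\sqrt{rt_*/2}\}>t_*$, so \eqref{signs} gives \eqref{cross}.

For (c), take $w\in K_{g/2}$ with $m(w)>0$, and $0<t_*<\varepsilon m(w)$ with $g_{t_*}\ge g/2$. Theorem \ref{T2} provides a load for which $S_g(f)$ is uniformly close to $-w$ and $S_{g_{t_*}}(f)$ is uniformly close to $w$. This gives \eqref{cross}.
\end{proof}

\begin{remark}
The sets of loads in (b) and (c) are open, so they contain elements of $C_c^\infty(\Omega)$. Each solution yields a fixed point $(z_0,\,z_0-\xi(T(z_0)-f),\,x_0)$ of the Douglas--Rachford iteration of \cite{Ram}, applied to $T-f$ with any step $\xi>0$. For these data no choice of the step or of the norm makes that iteration a contraction.
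\end{remark}

\subsection{An example}
The contrast is already visible for affine thresholds on a cube.

\begin{example}
Let $\Omega=(0,1)^d$, $g=1$ and $T=I$. Table \ref{tab} compares the perturbations $k=1$ and $k=\omega_1$ for small $t>0$. Since $K_1\subseteq K_{1+t\omega_1}\subseteq K_{1+t}$, the second perturbation of the set is the smaller one. Nevertheless it has by far the larger effect on the projection. The entries follow from these inclusions and from Theorems \ref{T1}, \ref{T3} and \ref{T4}.
\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
\hline
&$g_t=1+t$&$g_t=1+t\omega_1$\\\hline
$d_H(K_g,K_{g_t})$&$t$&at most $t$\\
$\sup_z\|P_g(z)-P_{g_t}(z)\|$&$t$&$(4+2t+t^2/3)^{1/2}$\\
$\sup_{\|z\|\le1}\|P_g(z)-P_{g_t}(z)\|$&at most $t$&of order $\sqrt t$\\
Solutions for $\Phi_\varepsilon$, $\varepsilon$ small&one for every load&at least three for some small loads\\\hline
\end{tabular}
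\caption{A separated and a non-separated perturbation of the constraint $|\nabla u|\le1$.}\label{tab}
\end{table}
\end{example}

\section{Conclusions}
Assumption (A4) is Lipschitz continuity for the Demyanov distance. For gradient constraints in dimension at least two, this distance keeps non-proportional thresholds as far apart as the sizes of the sets allow. Every convergence theorem based on (A4) therefore applies, within this class, only to separated variables. The restriction cannot be removed by a better proof, because uniqueness itself fails for the simplest non-separated nonlocal thresholds, at arbitrarily weak coupling.

Our loads oscillate rapidly and depend on the coupling. They are small in $H^{-1}$, but we obtain no uniform bound in $L^2$. We do not know whether such a bound, together with smoothness of the threshold, restores uniqueness at weak coupling. It would also be natural to look for analogues of Proposition \ref{P2} for constraints on the curl or on the symmetric gradient.

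\section{Appendix}
We prove Lemmas \ref{L1} and \ref{L2}. Call $Y_0,Y_1\in(\R^d)^3$ \emph{compatible} if
\[
Y_1-Y_0=(s\xi,\ s'\xi,\ Z)\qquad\text{with}\quad s,s'\in\R,\quad|\xi|=1,\quad Z\cdot\xi=0 .
\]

\paragraph{Plane waves.} Let $Y=\nu Y_1+(1-\nu)Y_0$, where $0<\nu<1$ and $Y_0,Y_1$ are compatible, and let $V$ be a bounded open set. Choose a smooth $1$-periodic $\sigma$ with $-\nu\le\sigma'\le1-\nu$, such that $\sigma'$ takes the two extreme values on open intervals that fill almost all of a period. Choose $\chi\in C_c^\infty(V;[0,1])$ equal to $1$ on an open set of almost full measure in $V$. Put
\[
y=n^{-1}\chi\,\sigma(n\xi\cdot\omega),\qquad\phi=sy,\qquad\psi=s'y,\qquad W=(\xi\cdot\nabla y)Z-(Z\cdot\nabla y)\xi .
\]
Then $\operatorname{div}W=0$, the functions $\phi$ and $\psi$ are $O(1/n)$, and
\[
Y+(\nabla\phi,\nabla\psi,W)=Y+\chi\,\sigma'(n\xi\cdot\omega)(Y_1-Y_0)+O(1/n),
\]
with no error where $\nabla\chi=0$. For large $n$, this field stays as close as we wish to the segment $[Y_0,Y_1]$. It equals $Y_0$ and $Y_1$ on two open sets that fill $V$ up to a set of arbitrarily small measure.

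\paragraph{Splitting a diagonal state.} Consider $Y_0=(ga,ha,F_0)$ with $a\in\R^d$ and $|a|<1$. The eigenvalues of the symmetric matrix $(1-|a|^2)I+a\otimes a$ are at least $1-|a|^2$. So we can write
\[
F_0=\lambda\big((1-|a|^2)\xi+(a\cdot\xi)a\big),\qquad|\xi|=1,\quad0\le\lambda\le\frac{|F_0|}{1-|a|^2}.
\]
Decompose $a=a_\perp+a_\parallel\xi$ with $a_\perp\cdot\xi=0$, and put $R=(1-|a_\perp|^2)^{1/2}>|a_\parallel|$. Then $F_0=\lambda(R^2\xi+a_\parallel a_\perp)$. Define
\[
n_\pm=a_\perp\pm R\xi,\qquad\nu_\pm=\tfrac12(1\pm a_\parallel/R),\qquad Y_\pm=(gn_\pm,\ hn_\pm,\ \pm\lambda Rn_\pm).
\]
We have $\nu_+n_++\nu_-n_-=a$ and $\lambda R(\nu_+n_+-\nu_-n_-)=F_0$, so $Y_0=\nu_+Y_++\nu_-Y_-$. Also
\[
Y_+-Y_-=(2gR\xi,\ 2hR\xi,\ 2\lambda Ra_\perp),
\]
so $Y_+$ and $Y_-$ are compatible. Since $|n_\pm|=1$ and $R\le1$, they are the pure states generated by
\[
E_\pm=(g+h+\lambda\pm\lambda R)\,n_\pm,\qquad E'_\pm=(g+h+\lambda)\,n_\pm .
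\]
These vectors have norm at most
\begin{equation}\label{diagbound}
g+h+\frac{2|F_0|}{1-|a|^2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{L1}]
If $\alpha=0$, then $Y$ is a diagonal state with $1-|a|^2\ge\kappa$. The splitting above and one plane wave prove the lemma, with one of the states counted twice.

Let $\alpha\ne0$. Put $\xi=\alpha/|\alpha|$, and write $\frac12(p/g+q/h)=b_\perp+b_\parallel\xi$ with $b_\perp\cdot\xi=0$. Then
\[
p/g=b_\perp+(b_\parallel+|\alpha|/2)\xi,\qquad q/h=b_\perp+(b_\parallel-|\alpha|/2)\xi .
\]
With $R=(1-|b_\perp|^2)^{1/2}$, the bounds on $p$ and $q$ give
\begin{equation}\label{room}
R^2\ge\kappa,\qquad|b_\parallel|+|\alpha|/2\le\big((1-\kappa)^2-|b_\perp|^2\big)^{1/2}\le(1-\kappa)R .
\end{equation}
Set
\[
s_0=\frac{F\cdot\xi}{g+h}\ge\frac{|\alpha|}\kappa,\qquad s=\min\{s_0,R\},\qquad E=\frac{s_0}s\,g(b_\perp+s\xi),\qquad E'=\frac{s_0}s\,h(b_\perp-s\xi).
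\]
Either $s_0/s=1$ and $|b_\perp\pm s\xi|\le1$, or $s_0/s>1$ and $|b_\perp\pm s\xi|=1$. In both cases the pure state generated by $E,E'$ is
\[
Y_1=\big(g(b_\perp+s\xi),\ h(b_\perp-s\xi),\ E-E'\big).
\]
Moreover $(E-E')\cdot\xi=F\cdot\xi$, so $Y$ and $Y_1$ are compatible, and
\[
|E|+|E'|\le(g+h)\max\{1,s_0/R\}\le g+h+\kappa^{-1/2}|F| .
\]
Put $\nu=|\alpha|/(2s)>0$. By \eqref{room},
\[
\nu\le\frac{|\alpha|}{2R}+\frac\kappa2\le1-\frac\kappa2-\frac{|b_\parallel|}R .
\]
Hence $1-\nu\ge\kappa/2$ and $|b_\parallel|/(1-\nu)\le(1-\kappa/2)R$. The state $Y_0=(Y-\nu Y_1)/(1-\nu)$ is compatible with $Y_1$. Because $\nu s=|\alpha|/2$, it is diagonal:
\[
Y_0=(ga,ha,F_0),\qquad a=b_\perp+\frac{b_\parallel}{1-\nu}\,\xi .
\]
It satisfies
\[
1-|a|^2=R^2-\frac{b_\parallel^2}{(1-\nu)^2}\ge\frac{\kappa^2}2,\qquad|F_0|\le\frac2\kappa\big(|F|+|E|+|E'|\big).
\]
Split $Y_0$ into pure states $Y_\pm$ as above. By \eqref{diagbound}, the states $Y_1,Y_+,Y_-$ are generated by vectors of norm at most $c_\kappa(|F|+g+h)$. Apply a plane wave on $Q$ to the pair $Y_0,Y_1$. On the open set where the result equals $Y_0$, apply a second plane wave to the pair $Y_-,Y_+$. The sum of the two perturbations has the required properties.
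\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
The function $(1-2\kappa)\operatorname{sign}(u)(|u|-\kappa)_+$ has compact support in $\Omega$ and tends to $u$ uniformly as $\kappa\to0$. Since $g$ is uniformly continuous and positive, a fine mollification $u_1\in C_c^\infty(\Omega)$ of it satisfies $|\nabla u_1|<(1-\kappa)g$. Cover $\Omega$, up to small measure, by finitely many small disjoint cubes. At the centre of each cube, $\nabla u_1$ is an interior point of a chord of the sphere of radius $(1-\kappa)g$. On that cube add a plane wave, using only its first component, whose two gradients are the ends of the chord.

If the cubes and the waves are fine enough, the resulting $\tilde u$ is uniformly close to $u_1$ and satisfies $|\nabla\tilde u|\le(1-\kappa/2)g$. It also satisfies $|\nabla\tilde u|\ge(1-2\kappa)g$ outside a set of arbitrarily small measure. It remains to take $\kappa$ small.
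\end{proof}

\end{document}
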